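# Convergence and Phase Transition of the Reweighted SVD Recursion for Kronecker Product Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scatter matrix with Kronecker product structure can be estimated by weighted covariance fitting, which costs one singular value decomposition (SVD). Mériaux *et al.* proposed to repeat this fit while updating the weight. We study whether the resulting recursion converges. When each factor ranges over a space that contains the identity and is closed under squaring, there is a unique fixed point. It attracts nearby iterates if the ratio of the second to the first singular value at that point is below 1/3. Above 1/3, almost every initialization fails to converge. For the same structures, we give a sufficient condition for global convergence with an optimal constant. We then consider unconstrained Hermitian factors of sizes $2\le n\le p$, fitted to Tyler's estimator of $K$ elliptical samples. We let $p\to\infty$, with $n$ fixed or tending to infinity and $K/(np)\to c>1$. Almost surely, for large $p$, the recursion converges from every initialization if $n\ge3$, or if $n=2$ and $c>9/4$. If $n=2$ and $c<9/4$, the recursion started at the identity does not converge.

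**Index Terms**—Kronecker product, scatter matrix, covariance fitting, Tyler's estimator, Hilbert's metric, random matrix theory.

## I. INTRODUCTION

Second-order statistics of matrix-valued data, such as MIMO channels or polarimetric radar returns, are often modeled by a Kronecker Product (KP). The KP closest to a given matrix is obtained from one SVD [3]. This remains true for a KP structured weight and linearly structured factors [2]. Mériaux, Ren, Breloy, El Korso and Forster [1] apply this fit to a robust estimate of scatter. In an optional Step 3, they use each fitted matrix as the weight of the next fit.

The analysis in [1] holds the dimensions and the number of iterations fixed. Its simulations show that Step 3 usually helps, but sometimes hurts when the sample size is close to the dimension. This is tentatively attributed to a loss of positivity. Whether the iterations converge is not examined.

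Without the KP, the recursion is Anderson's scoring algorithm [4], which stops after one iteration for structures closed under squaring [5]. A robust version is studied for the persymmetric structure in [6]. With the KP, convergence results are available for other algorithms. These include the flip-flop [7], through Hilbert's metric [8] or expansion arguments [9], the gradient flow of operator scaling under a spectral gap [10], and constrained reweighting of the samples [11]. They do not cover Step 3, which turns out not to be a descent method. The singular values that appear below are used in [12] to test separability. We are not aware of an earlier convergence analysis of Step 3.

Our contributions are as follows:

- We compute the Jacobian of the recursion at a nondegenerate fixed point, for arbitrary linear structures. For *quadratic* structures (containing the identity and closed under squaring), we show that stability is decided by one singular value ratio $s$, with threshold $1/3$. The iterates are then always positive definite, so the instability is unrelated to positivity.
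- For quadratic structures, we prove global convergence when the input agrees with a structured KP within a factor smaller than 2 on product vectors. An explicit cycle, which also exists for Toeplitz factors of even sizes, shows that 2 is optimal.
- For Tyler's estimator and unconstrained Hermitian factors, in the regime $K/(np)\to c>1$, we show that $s-\sqrt{p/(nK)}\to0$. We prove that global convergence holds up to the local threshold $K\approx9p/n$.

Section II gathers the tools and states the problem. Local and global behavior are treated in Sections III and IV. Section V establishes the phase transition, and Section VI concludes.

Throughout, $X\succ0$ (respectively $X\succeq0$) means positive definite (p.d.) (respectively positive semi-definite, p.s.d.). The symbol $\propto$ denotes equality up to a positive factor, $|X|$ is the determinant, and $\Phi^*$ is the adjoint of a linear map $\Phi$. We abbreviate almost surely by a.s.

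## II. BACKGROUND AND PROBLEM SETUP

### A. Quadratic Structures and Hilbert's Metric

A real linear space of Hermitian matrices is *quadratic* if it contains $I$ and the squares of its elements. It then contains $XYX$ whenever it contains $X$ and $Y$, as well as all spectral projectors of its elements. The Hermitian, real symmetric, persymmetric, circulant and diagonal structures are quadratic. The Toeplitz structure is not, in general.

For $X,Y\succ0$, let

$$h(X)=\log\frac{\lambda_{\max}(X)}{\lambda_{\min}(X)},\qquad d(X,Y)=h\big(Y^{-1/2}XY^{-1/2}\big).$$

This is Hilbert's metric on rays. It is complete, and invariant under congruence and inversion. Moreover,

$$h(A\otimes B)=h(A)+h(B),\qquad h(A^{-1}XA^{-1})\le h(X)+2h(A). \tag{1}$$

A linear map between quadratic spaces is *strictly positive* if it sends nonzero p.s.d. matrices to p.d. ones. Their images then form a set of finite $d$-diameter $\Delta$, and Birkhoff's theorem states that the map contracts $d$ by the factor $\tanh(\Delta/4)$. A strictly positive self-map has a simple dominant eigenvalue. The associated *Perron vector* is p.d. and is the only p.s.d. eigenvector, up to scale [13].

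### B. Fixed Points of Smooth Maps

Let $x_\star$ be a fixed point of a $C^1$ map whose Jacobian at $x_\star$ is invertible. We use two classical facts [14, Ch. 5 and App. III].

- **(F1)** If an eigenvalue has modulus greater than 1, the points whose orbits stay in a small enough neighborhood of $x_\star$ lie in a $C^1$ submanifold of positive codimension.
- **(F2)** If no eigenvalue has modulus 1, there is a neighborhood $U$ of $x_\star$ such that, for every sufficiently $C^1$-close map, each orbit that stays in $U$ converges.

### C. Problem Setup

Let $m=np$, and let $S\succ0$ be an $m\times m$ unstructured estimate. Let $\mathcal A$ and $\mathcal B$ be real linear spaces of Hermitian matrices of sizes $n$ and $p$. Denote by $\mathcal M$ the set of products $A\otimes B$ with p.d. factors $A\in\mathcal A$ and $B\in\mathcal B$. The recursion [1, Eq. (17)] reads

$$R_{\ell+1}=\mathcal T(R_\ell)\triangleq\underset{R=A\otimes B,\ A\in\mathcal A,\ B\in\mathcal B}{\arg\min}\ \big\|R_\ell^{-1/2}(S-R)R_\ell^{-1/2}\big\|_F . \tag{2}$$

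We write $R_\ell=A_\ell\otimes B_\ell$. With $R_0=I$, the matrix $R_2$ is the two-step estimator of [1], and the later iterates form Step 3. Since $\mathcal T(R)$ does not depend on the scale of $R$, it suffices to follow the factors up to scale.

*Whitening* by $A\otimes B\in\mathcal M$ means applying the congruence by $(A\otimes B)^{-1/2}$ to $S$, to the iterates and to the structures. This preserves (2) and leaves quadratic structures unchanged.

In the statistical results, $y_1,\dots,y_K$ are i.i.d. samples from a centered Complex Elliptically Symmetric (CES) distribution with scatter matrix $A_e\otimes B_e$, and $K>m$. The matrix $S$ is then Tyler's estimator, the solution of

$$S=\frac mK\sum_{k=1}^K\frac{y_ky_k^H}{y_k^HS^{-1}y_k}.$$

It exists a.s. and is unique up to scale. It is equivariant under invertible linear maps and depends only on the directions $y_k/\|y_k\|$. These directions have a positive density on the sphere, which does not depend on the density generator [15].

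## III. LOCAL BEHAVIOR OF THE RECURSION

Define $\Phi:\mathcal A\to\mathcal B$ by

$$\mathrm{Tr}[\Phi(X)Y]=\mathrm{Tr}[S(X\otimes Y)]=\mathrm{Tr}[X\Phi^*(Y)],\qquad X\in\mathcal A,\ Y\in\mathcal B.$$

The first lemma adapts known arguments, namely positivity of the nearest KP [3] and the contraction argument of [8].

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be quadratic. Then $\mathcal T$ is a well-defined real-analytic self-map of $\mathcal M$. Up to scale, the factors of $\mathcal T(A\otimes B)$ are the unique p.d. solutions of*

$$A'\propto\Phi^*(B^{-1}B'B^{-1}),\qquad B'\propto\Phi(A^{-1}A'A^{-1}). \tag{3}$$

*Moreover, $\mathcal T$ has a unique fixed point $R_\star=A_\star\otimes B_\star$.*

*Proof.* Let $X\in\mathcal A$ be p.s.d. and nonzero. Every nonzero spectral projector $E$ of $\Phi(X)$ lies in $\mathcal B$, and $\mathrm{Tr}[\Phi(X)E]=\mathrm{Tr}[S(X\otimes E)]>0$. Hence $\Phi$ is strictly positive, and so is $\Phi^*$.

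For the weight $I$, the squared cost in (2) is $\|S\|_F^2-2\mathrm{Tr}[\Phi(A')B']+\|A'\|_F^2\|B'\|_F^2$. It is minimal exactly when $A'$ is a dominant eigenvector of $\Phi^*\Phi$ and $B'=\Phi(A')/\|A'\|_F^2$. We may therefore take $A'$ to be the Perron vector, which gives (3) for $A=I$ and $B=I$. The general case follows by whitening. Analyticity follows from the simplicity of the eigenvalue.

By (3), fixed points correspond to

$$A\propto\Phi^*(B^{-1}),\qquad B\propto\Phi(A^{-1}). \tag{4}$$

The map $A\mapsto\Phi^*(\Phi(A^{-1})^{-1})$ is a strict contraction for $d$, so (4) has exactly one solution up to scale. ∎

Equations (4) are the Gaussian likelihood equations with $S$ as sample covariance. For unconstrained factors, $R_\star$ is the Kronecker covariance of $S$ in the sense of [16].

Now let the structures be arbitrary. Let $R_\star\in\mathcal M$ be a fixed point, and whiten so that $R_\star=I$. Equip $\mathcal A$ and $\mathcal B$ with the inner products $\frac1n\mathrm{Tr}(XX')$ and $\frac1p\mathrm{Tr}(YY')$. Then $(I,I)$ is a dominant singular pair of $\Phi/n$, with singular value 1. Let $N$ be the restriction of $\Phi/n$ to traceless matrices, and set

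$$s=\|N\|,\qquad C=\begin{bmatrix}0&N^*\\N&0\end{bmatrix}.$$

Thus $s$ is the ratio of the second to the first singular value in the SVD that computes $\mathcal T(R_\star)$. We call $R_\star$ *nondegenerate* if $s<1$. By the proof of Lemma 1, this always holds for quadratic structures.

Normalize the factors by $\mathrm{Tr}A=n$ and $\mathrm{Tr}B=p$, and use the coordinates $(a,b)=(A-I,B-I)$. Let $D=\mathrm{diag}(D_A,D_B)$ be the self-adjoint operator on traceless pairs defined by

$$\langle X,D_Aa\rangle=\tfrac1{2m}\mathrm{Tr}\big[(S-I)\big((aX+Xa)\otimes I\big)\big],$$

and symmetrically for $D_B$.

**Proposition 1.** *For arbitrary linear structures, the Jacobian of $\mathcal T$ at a nondegenerate fixed point is $-2(I-C)^{-1}(C+D)$. For quadratic structures, $D=0$.*

*Proof.* Since $s<1$, the minimizer $\lambda A'\otimes B'$ is analytic in the weight near $R_\star$. Stationarity in a direction $X\in\mathcal A$ reads

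$$\mathrm{Tr}\big[S(A^{-1}XA^{-1}\otimes B^{-1}B'B^{-1})\big]=\lambda\,\mathrm{Tr}(A^{-1}XA^{-1}A')\,\mathrm{Tr}\big[(B^{-1}B')^2\big].$$

For traceless $X$, both sides vanish at the fixed point. Their first-order terms, divided by $m$, give

$$\langle X,\,-2a-2D_Aa+N^*(b'-2b)\rangle=\langle X,\,a'-2a\rangle .$$

Hence $a'=N^*(b'-2b)-2D_Aa$. Likewise $b'=N(a'-2a)-2D_Bb$, which gives the formula.

Finally, $\mathrm{Tr}[(S-I)(M\otimes I)]=0$ for every $M\in\mathcal A$. If $\mathcal A$ is quadratic, this applies to $M=aX+Xa$, so $D_A=0$. The same argument applies to $D_B$. ∎

**Theorem 1.** *Let $\mathcal A,\mathcal B$ be quadratic. The Jacobian of $\mathcal T$ at $R_\star$ has spectral radius $2s/(1-s)$.*

*(i) If $s<1/3$, then $R_\ell\to R_\star$ geometrically for all $R_0$ near $R_\star$.*

*(ii) If $s>1/3$, then $(R_\ell)$ fails to converge for almost every $R_0\in\mathcal M$.*

*Proof.* The Jacobian has eigenvalues $-2\sigma/(1-\sigma)$, where $\sigma$ runs over the spectrum of $C$. The extreme points of this spectrum are $\pm s$. This gives the spectral radius and (i).

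For (ii) we use the stable manifold argument familiar from saddle avoidance [17]. An additional step is needed because the Jacobian may be singular. Let $\Omega$ be the convex open set of admissible pairs $(a,b)$, and let $V$ be the range of $C$. By (3), $\mathcal T(\Omega)\subset V$. The Jacobian at $0$ has range $V$ and is invertible on $V$, where it has the eigenvalue $-2s/(1-s)<-1$.

A convergent orbit must tend to the fixed point. By (F1), applied within $V$, it eventually enters a fixed null subset $W$ of $V$. Each map $\mathcal T^\ell:\Omega\to V$, $\ell\ge1$, is analytic and is a submersion at $0$. It is therefore a submersion almost everywhere, so $\mathcal T^{-\ell}(W)$ is null. Taking the union over $\ell$ proves (ii). ∎

For random data, the initialization used in [1] is not exceptional.

**Corollary 1.** *Let the factors be unconstrained Hermitian, and let $S$ be Tyler's estimator. On the event $\{s>1/3\}$, the recursion started at $R_0=I$ a.s. fails to converge.*

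*Proof.* Let $\mathcal N$ be the set of inputs for which $s>1/3$ and the recursion from $I$ converges. By Theorem 1 and whitening, each $S$ satisfies $R^{-1/2}SR^{-1/2}\notin\mathcal N$ for almost every $R\in\mathcal M$. Fubini's theorem then provides a deterministic $R$ with $\Pr(R^{-1/2}SR^{-1/2}\in\mathcal N)=0$.

Up to scale, $R^{-1/2}SR^{-1/2}$ is Tyler's estimator of the samples $R^{-1/2}y_k$. The directions of these samples and those of the $y_k$ have equivalent laws. Hence $\Pr(S\in\mathcal N)=0$. ∎

**Remark.** *For quadratic structures, the flip-flop, which alternates the two updates in (4), always converges to the factors of $R_\star$. Its linearization is $a'=-N^*b$, $b'=-Na'$, with rate $s^2$. It is thus a safe way to reach the fixed point of Step 3.*

## IV. GLOBAL CONVERGENCE

**Theorem 2.** *Let $\mathcal A,\mathcal B$ be quadratic. Suppose that some $R^\circ=A^\circ\otimes B^\circ\in\mathcal M$ and $\kappa\ge1$ satisfy*

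$$z^HR^\circ z\le z^HSz\le\kappa\,z^HR^\circ z\quad\text{for all product vectors }z=x\otimes y. \tag{5}$$

*Then every $R\in\mathcal M$ satisfies*

$$d(\mathcal T(R),R_\star)\le(\kappa-1)\,d(R,R_\star). \tag{6}$$

*In particular, the recursion converges from every initialization if $\kappa<2$. Moreover, $2s/(1-s)\le\kappa-1$, and $d(A_\ell,A^\circ)\le\log\kappa$ for $\ell\ge1$.*

*Proof.* Decompose p.s.d. matrices into rank-one terms, and test against spectral projectors as in Lemma 1. Then (5) gives

$$\mathrm{Tr}(B^\circ Y)A^\circ\preceq\Phi^*(Y)\preceq\kappa\,\mathrm{Tr}(B^\circ Y)A^\circ\qquad(Y\in\mathcal B,\ Y\succeq0),$$

and similarly for $\Phi$. Together with (3), this proves the bound on $d(A_\ell,A^\circ)$. It also shows that $\Delta\le2\log\kappa$, so both maps contract $d$ by $\tau=(\kappa-1)/(\kappa+1)$.

Whiten so that $R_\star=I$. Then $\Phi(I)\propto I$ and $\Phi^*(I)\propto I$. By (1) and (3),

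$$h(A')\le\tau\,[h(B')+2h(B)],\qquad h(B')\le\tau\,[h(A')+2h(A)].$$

Adding these inequalities yields (6), because $2\tau/(1-\tau)=\kappa-1$. Letting $R\to R_\star$ in (6) along a dominant eigenvector of the Jacobian gives the bound on $s$. ∎

The constant 2 cannot be increased. For even $n$, let $\Pi_n=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. This matrix is Toeplitz and traceless, and $\Pi_n^2=I$. Set $G(\alpha)=e^{\alpha\Pi_n}\otimes e^{\alpha\Pi_p}$.

**Proposition 2.** *Let $n,p$ be even, and consider any linear structures with $I,\Pi_n\in\mathcal A$ and $I,\Pi_p\in\mathcal B$. Let*

$$S=G(-\alpha_0)\,(I+t\,\Pi_n\otimes\Pi_p),\qquad 0<t<1,\quad\alpha_0\ne0,$$

*so that (5) holds with $\kappa=(1+t)/(1-t)$. The recursion started at $I$ converges if $\kappa\le2$. If $\kappa>2$, it tends to a cycle of period two.*

*Proof.* First take unconstrained factors and whiten by $G(-\alpha_0)$. The initial point becomes $G(\alpha_0)$, and $\Phi^*(e^{\beta\Pi_p})\propto I+t\tanh(\beta)\,\Pi_n$. Hence (3) gives $R_\ell\propto G(\alpha_\ell)$, where $\tanh\alpha_{\ell+1}=t\tanh(\alpha_{\ell+1}-2\alpha_\ell)$. This relation is equivalent to

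$$\sinh(2\alpha_\ell-2\alpha_{\ell+1})=\kappa\sinh(2\alpha_\ell).$$

The sign of $\alpha_\ell$ therefore alternates, and $x_\ell=2|\alpha_\ell|$ evolves by the increasing map $x\mapsto\operatorname{arsinh}(\kappa\sinh x)-x$. For $x>0$, this map exceeds $x$ exactly when $2\cosh x<\kappa$. Thus $x_\ell\to0$ if $\kappa\le2$, and $x_\ell\to\operatorname{arcosh}(\kappa/2)$ otherwise.

In the original coordinates, all these unconstrained minimizers have factors in $\mathrm{span}(I,\Pi_n)$ and $\mathrm{span}(I,\Pi_p)$. They are therefore also the constrained minimizers. ∎

## V. PHASE TRANSITION IN LARGE DIMENSION

Theorems 1 and 2 leave a gap between local and global convergence. In this section, we close it for large random samples.

**Theorem 3.** *Let the factors be unconstrained Hermitian, and let $S$ be Tyler's estimator. Let $p\to\infty$ with $2\le n\le p$, where $n$ is fixed or tends to infinity, and let $K/(np)\to c\in(1,\infty)$. The true factors and the density generator may depend arbitrarily on $p$. The following statements hold a.s.*

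*(i) $s-\sqrt{p/(nK)}\to0$ and $d(A_\star,A_e)\to0$.*

*(ii) Suppose that $n\ge3$, or that $n=2$ and $c>9/4$. For all large $p$, $R_\ell\to R_\star$ geometrically from every $R_0\in\mathcal M$.*

*(iii) Suppose that $n=2$ and $c<9/4$. For all large $p$, the recursion started at $I$ does not converge, and $\limsup_\ell d(A_\ell,A_e)\ge\delta$, where $\delta>0$ depends only on $c$.*

*Proof.* Whiten by $A_e\otimes B_e$, so that $A_e=I$ and $B_e=I$. We may take the samples to be standard complex Gaussian vectors $z_k$. Let $S_0=\frac1K\sum_kz_kz_k^H$. By Lemma 2 in Appendix A, $S$ can be scaled so that

$$(1-\varepsilon_p)S_0\preceq S\preceq S_0,\qquad\varepsilon_p\to0\ \text{a.s.} \tag{7}$$

*Step 1: the case $n\to\infty$.* For a unit vector $z$, the quantity $z^HS_0z$ is the mean of $K$ standard exponential variables. Taking $1/4$-nets of the unit spheres of $\mathbb C^n$ and $\mathbb C^p$ gives, for $0<\varepsilon<1$,

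$$\Pr\Big(\sup_{z=x\otimes y,\ \|z\|=1}|z^HS_0z-1|>4\varepsilon\Big)\le2\cdot9^{2(n+p)}e^{-K\varepsilon^2/8}.$$

Since $(n+p)/K\to0$, condition (5) holds a.s. with $R^\circ\propto I$ and $\kappa\to1$. Theorem 2 then gives (i) and (ii).

From now on $n$ is fixed, and $\gamma\triangleq\lim p/K=1/(nc)$.

*Step 2: reduction to a fixed dimension.* For $\ell\ge1$, put $X_\ell=A_{\ell-1}^{-1}A_\ell A_{\ell-1}^{-1}$. By (3), $B_\ell\propto\Phi(X_\ell)$. Define

$$\Gamma_p(X)=\tfrac1K\,\Phi^*\big(\Phi(X)^{-1}\big),$$

and denote its differential by $\Gamma_p'$. The first relation in (3) becomes $A_{\ell+1}\propto-\Gamma_p'(X_\ell)[X_{\ell+1}]$. Hence $(A_{\ell+1},X_{\ell+1})=\mathcal F_p(A_\ell,X_\ell)$, where

$$\mathcal F_p(A,X)=(AX'A,\ X'),\qquad X'=\text{Perron vector of }\ Y\mapsto-A^{-1}\Gamma_p'(X)[Y]A^{-1}. \tag{8}$$

Here $A$ and $X$ are $n\times n$ p.d. matrices, taken up to scale.

Since $c>1$, the condition number of $S$ is a.s. eventually below a constant $\kappa_0$. Theorem 2 then gives $h(A_\ell)\le\log\kappa_0$ and $h(X_\ell)\le3\log\kappa_0$ for $\ell\ge2$. All orbits therefore enter a fixed compact set $\mathcal K$ within two steps.

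*Step 3: the limit map.* By Lemma 3 in Appendix B, $\Gamma_p$ converges locally uniformly, with all derivatives, to

$$\Gamma(X)=(\eta I+X)^{-1},\qquad\text{where }\eta=\eta(X)>0\text{ solves }\mathrm{Tr}\big[X(\eta I+X)^{-1}\big]=\gamma. \tag{9}$$

Writing $\Gamma=\Gamma(X)$, implicit differentiation yields

$$-\Gamma'(X)[Y]=\Gamma\left(Y+\eta\,\frac{\mathrm{Tr}(\Gamma^2Y)}{\mathrm{Tr}(\Gamma^2X)}\,I\right)\Gamma . \tag{10}$$

This map is strictly positive in $Y$. Substituting it in (8) therefore defines a map $\mathcal F_\infty$. By simplicity of the Perron eigenvalue, $\mathcal F_p\to\mathcal F_\infty$ in $C^1$ on compact sets.

The pair $(I,I)$ is a fixed point of $\mathcal F_\infty$. At this point $\Gamma=qI$, with $q=\gamma/n=1/(1+\eta)$. For traceless perturbations $(a,x)$, equations (8) and (10) linearize to

$$a'=q(x'-2x),\qquad x'=a'-2a.$$

The eigenvalues of the Jacobian are thus

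$$\frac{2\sqrt q}{1+\sqrt q}\in(0,1)\qquad\text{and}\qquad-\frac{2\sqrt q}{1-\sqrt q}. \tag{11}$$

*Step 4: proof of (i).* Neither number in (11) equals 1, so $\mathcal F_p$ has a fixed point that tends to $(I,I)$. By (4), this point is $(A_\star,A_\star^{-1})$. Hence $h(A_\star)\to0$.

At this fixed point, the linear map in (8) is similar to a multiple of $\Phi^*\Phi$, computed after whitening by $R_\star$. The ratio of its second to its first eigenvalue is therefore $s^2$. The limit of this map is (10) at $X=I$, which has the eigenvalue $q$ on $I$ and $q^2$ on traceless matrices. Consequently $s^2\to q=\lim p/(nK)$.

*Step 5: proof of (ii).* Here $q=1/(n^2c)<1/9$, so both numbers in (11) have modulus below 1. In a suitable norm, $\mathcal F_\infty$ contracts a closed ball $U$ centered at $(I,I)$. For large $p$, $\mathcal F_p$ also maps $U$ into itself as a contraction.

By Lemma 5 in Appendix D, every orbit of $\mathcal F_\infty$ tends to $(I,I)$. By compactness, some iterate $\mathcal F_\infty^{j}$ maps $\mathcal K$ into the interior of $U$. The same holds for $\mathcal F_p^{j}$ when $p$ is large. Thus $(A_\ell,X_\ell)$ converges geometrically, and so does $R_\ell$.

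*Step 6: proof of (iii).* Here $q=1/(4c)>1/9$, so $s>1/3$ for large $p$. Corollary 1, applied to each $p$, rules out convergence.

By (11), fact (F2) applies to $\mathcal F_\infty$. Choose $\delta>0$ such that its neighborhood contains $\{h(A)<\delta,\ h(X)<3\delta\}$. If $\limsup_\ell h(A_\ell)<\delta$, then by (1) the orbit eventually stays in this neighborhood. It would then converge, which is a contradiction. ∎

Since $K/(np)\to c$, the condition $q<1/9$ says that $K$ asymptotically exceeds $9p/n$. This is implied by $c>1$ exactly when $n\ge3$. The exceptional size $n=2$ is that of dual-polarization data.

The next result shows why the limit matters. Although $A_\star$ is consistent, two consecutive iterates with fixed indices cannot both be consistent, unless $A_e\propto I$.

**Corollary 2.** *In the setting of Theorem 3, let $n$ and $A_e\not\propto I$ be fixed, and let $R_0=I$. For every fixed $\ell\ge1$, a.s.,*

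$$\liminf_{p\to\infty}\ \big[d(A_\ell,A_e)+d(A_{\ell+1},A_e)\big]>0 .$$

*Proof.* After whitening, $A_0=A_e^{-1}$ is fixed, so the states $(A_j,X_j)$, $j\ge1$, lie in a compact set. If the claim fails, a subsequential limit is an orbit of $\mathcal F_\infty$ with $(A_{\ell+1},X_{\ell+1})=(I,I)$.

By (8) and (10), $\mathcal F_\infty(A,X)=(I,I)$ forces $A^2\propto I$ and $\Gamma(X)^2\propto I$, that is, $(A,X)=(I,I)$. Going backwards gives $(A_1,X_1)=(I,I)$. Hence $A_0\propto I$, a contradiction. ∎

## VI. CONCLUSION

We analyzed the reweighted SVD recursion of [1] as a dynamical system. For quadratic structures, its fixed point loses stability at $s=1/3$, and condition (5) with $\kappa<2$ ensures global convergence. For Tyler's estimator and unconstrained Hermitian factors, we determined whether the recursion converges in the proportional regime, except at the single point $n=2$, $c=9/4$.

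That point and the general critical case $s=1/3$ are not settled here. For non-quadratic structures such as Toeplitz, our results are limited to Propositions 1 and 2.

## APPENDIX A: WEIGHTS OF TYLER'S ESTIMATOR

The following lemma gives (7). It is due to Zhang, Cheng and Singer [18], who prove the real case and indicate the complex one. We give a short proof for complex data, borrowing their idea of counting large entries.

**Lemma 2.** *Let $z_1,\dots,z_K$ be i.i.d. standard complex Gaussian vectors in $\mathbb C^m$, with $m\to\infty$ and $K/m\to c>1$. Write Tyler's estimator as $\frac1K\sum_kw_kz_kz_k^H$, where $w_k=m/(z_k^HS^{-1}z_k)$. Then $\min_kw_k/\max_kw_k\to1$ a.s.*

*Proof.* Let $Z=[z_1\cdots z_K]$, $U=Z^H(ZZ^H)^{-1/2}$ and $W=\mathrm{diag}(w)$. The matrix $H=UU^H$ is a uniformly distributed projector of rank $m$. Tyler's equation says that all diagonal entries of $U(U^HWU)^{-1}U^H$ equal $m/K$.

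Let $w_i$ be the largest weight and $w_j$ the smallest. At index $i$, apply $M^{-1}\succeq2I-M$ to $M=U^HWU/w_i$. At index $j$, apply $(U^HWU)^{-1}\preceq U^HW^{-1}U$. This gives

$$H_{ii}+\sum_k|H_{ik}|^2\Big(1-\frac{w_k}{w_i}\Big)\le\frac mK\le H_{jj}-\sum_k|H_{jk}|^2\Big(1-\frac{w_j}{w_k}\Big).$$

Since $(1-a)+(1-b)\ge1-ab$ on $[0,1]^2$, we obtain

$$\Big(1-\frac{w_j}{w_i}\Big)\sum_k\min\big(|H_{ik}|^2,|H_{jk}|^2\big)\le H_{jj}-H_{ii}. \tag{12}$$

Each $H_{kk}$ has the law $\mathrm{Beta}(m,K-m)$, so $\max_k|H_{kk}-1/c|\to0$ a.s. The right-hand side of (12) thus tends to zero.

The off-diagonal part of row $k$ has squared norm $H_{kk}(1-H_{kk})$ and a uniformly distributed direction. Since $e^{-1/4}>2/3$, more than two thirds of the coordinates of this direction have squared modulus above $1/(4K)$, except with exponentially small probability. A.s. this eventually holds for all rows. Any two rows then share at least $K/3-2$ such indices, so the sum in (12) stays bounded away from zero. ∎

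## APPENDIX B: LIMIT OF THE REDUCED MAP

The next lemma is used in Step 3 of the proof of Theorem 3. It rests on the usual leave-one-out method [19].

**Lemma 3.** *In the whitened setting of Theorem 3 with $n$ fixed, a.s., $\Gamma_p$ converges to the map $\Gamma$ of (9) with all derivatives, locally uniformly on $\{X\succ0\}$.*

*Proof.* Fix $X\succ0$. By (7), replacing $S$ with $S_0$ changes $\Gamma_p(X)$ by a factor $1+o(1)$ in the p.s.d. order. We may thus use $S_0$ for the pointwise limit. Writing $z_k=\mathrm{vec}(Z_k)$ with $Z_k\in\mathbb C^{p\times n}$, we have

$$\Phi(X)=\tfrac1K\sum_kZ_kX^TZ_k^H,\qquad\Phi^*(Y)=\tfrac1K\sum_k(Z_k^HYZ_k)^T .$$

Let $\Phi_k$ be $\Phi(X)$ without its $k$-th term, and let $Q_k=\frac1KZ_k^H\Phi_k^{-1}Z_k$. The Woodbury identity gives

$$\Gamma_p(X)=\tfrac1K\sum_k(Q_k^{-T}+X)^{-1}.$$

Except with exponentially small probability, the spectra of $S_0$ and of its leave-one-out versions lie in a fixed compact subset of $(0,\infty)$. The same then holds for $\Phi(X)$ and all $\Phi_k$.

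Put $1/\eta_p=\frac1K\mathrm{Tr}\,\Phi(X)^{-1}$. A rank-$n$ perturbation changes this quantity by $O(1/K)$. Since $Z_k$ is independent of $\Phi_k$, concentration of Gaussian quadratic forms gives $\max_k\|Q_k-I/\eta_p\|\to0$ a.s. Hence $\Gamma_p(X)-(\eta_pI+X)^{-1}\to0$. The identity $\mathrm{Tr}[X\Gamma_p(X)]=p/K$ then forces $\eta_p\to\eta(X)$. This proves a.s. convergence on a countable dense set of matrices $X$.

Return to $S$. The map $\Gamma_p$ extends holomorphically to the complex matrices $X$ whose Hermitian part is p.d. This extension is locally bounded, uniformly for large $p$, because

$$\|\Phi(X)^{-1}\|\le\frac1{\lambda_{\min}(S)\,\mathrm{Re}\,\mathrm{Tr}X},\qquad\|\Phi^*(Y)\|\le p\,\|S\|\,\|Y\|.$$

By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly with all derivatives. Each limit agrees with $\Gamma$ on the p.d. matrices, which proves the lemma. ∎

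## APPENDIX C: AN INEQUALITY FOR THE CASE $n=3$

When $n=3$, the value $q=1/(9c^{\vphantom{2}})$ can be arbitrarily close to the threshold $1/9$. We handle this case by comparing two consecutive iterates.

In this appendix and the next, operations on $\mathbb R^3$ are entrywise, $\langle x\rangle$ is the mean of the entries of $x$, and $\|x\|^2=\langle x^2\rangle$. To a positive vector $\pi\in\mathbb R^3$ with $\sum_i\pi_i=1/3$, we attach

$$t=\tfrac92\log\frac8{9(1-\pi)},\qquad\mu=\langle t\rangle,\qquad f=t-\mu,\qquad J=\tfrac9{16}\langle f\log\pi\rangle .$$

**Lemma 4.** *We have $J\ge\|f\|^2/4$. If $\pi$ and $\pi'$ are oppositely ordered, then*

$$J+J'\ge\tfrac12\|f-f'\|^2 . \tag{13}$$

*Proof.* *Step 1: a rational lower bound.* The entries of $t$ lie in $(-0.54,1.3)$. On this interval $9e^{2t/9}-8\le1+2t+\frac49t^2$, so

$$\frac{\mathrm d}{\mathrm dt}\Big(\tfrac9{16}\log\pi\Big)=\frac1{9e^{2t/9}-8}\ge\frac1{(1+t)^2}.$$

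Thus $\frac9{16}\log\pi+1/(1+t)$ is nondecreasing in $t$. Put $x=f/(1+\mu)$, so that $\langle x\rangle=0$ and $0<1+x<3$. Chebyshev's sum inequality gives

$$J\ge-\Big\langle\frac f{1+t}\Big\rangle=\Big\langle\frac{x^2}{1+x}\Big\rangle . \tag{14}$$

*Step 2: bounds on $\mu$.* Since $\langle e^{-2t/9}\rangle=1$, Jensen's inequality gives $\mu\ge0$. Since $\prod_i(1-\pi_i)\ge2/3$, we have $\mu\le\frac32\log\frac{256}{243}<0.08$. With (14), this proves the first claim.

For $y\ge-0.12$, we have $e^{-y}\le1-y+0.53y^2$. Applying this to $y=2t/9$ gives $\mu\le0.118\,[\mu^2+(1+\mu)^2\|x\|^2]$. The entries of $f$ differ by at most $\frac92\log\frac32$. Therefore

$$\mu\le0.14\,\|x\|^2,\qquad\|x\|^2\le\|f\|^2\le\tfrac29\big(\tfrac92\log\tfrac32\big)^2<\tfrac34 . \tag{15}$$

*Step 3: the right-hand side of (13).* Write $x=\delta+\phi$ and $x'=\delta-\phi$. Set $M=\|\phi\|^2$ and $r=\|\delta\|$. Opposite ordering gives $\langle xx'\rangle\le0$. Hence $r^2\le M$, and $M+3r^2\le\|x\|^2+\|x'\|^2\le3/2$.

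The inequality $\langle xx'\rangle\le0$ also shows that $\|(1+\mu)x-(1+\mu')x'\|$ increases with $\mu$ and $\mu'$, for fixed $x,x'$. We may thus replace $\mu,\mu'$ by their bounds in (15). Now

$$\|x\|^2x-\|x'\|^2x'=2(M+r^2)\phi+4\langle\phi\delta\rangle\delta,$$

and this vector has norm at most $2(M+3r^2)\sqrt M$. It follows that

$$\tfrac14\|f-f'\|^2\le M\,[1+0.14(M+3r^2)]^2\le M+\tfrac5{16}M(M+3r^2). \tag{16}$$

*Step 4: the left-hand side of (13).* Every centered $y\in\mathbb R^3$ satisfies $\langle y^4\rangle=\frac32\|y\|^4$. By the Cauchy–Schwarz inequality, we can therefore write $\langle\phi^2\delta\rangle=r\xi$ with $\xi^2\le M^2/2$, taking $\xi=0$ if $r=0$. For the same reason, $\langle\delta^3\rangle\le r^3/\sqrt2\le r^4+r^2/8$.

For any $\psi$, we have $x^2/(1+x)\ge2x\psi-(1+x)\psi^2$. Use this with $\psi=\epsilon+\phi$ for $x$ and $\psi=\epsilon-\phi$ for $x'$, where $\epsilon=\lambda(\delta-r^2)-M$ and $\lambda\in\mathbb R$. From (14),

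$$\begin{aligned}\tfrac12(J+J')&\ge M-\langle\phi^2\delta\rangle+2\langle(\delta-\phi^2)\epsilon\rangle-\langle(1+\delta)\epsilon^2\rangle\\&=M+M^2-r\xi+2\lambda r\,[(1+M)r-\xi]-\lambda^2\big(r^2+\langle\delta^3\rangle-r^4\big).\end{aligned}$$

The last parenthesis is at most $\frac98r^2$. Optimizing over $\lambda$ yields

$$\tfrac12(J+J')\ge M+M^2-r\xi+\tfrac89[(1+M)r-\xi]^2 . \tag{17}$$

*Step 5: comparison.* Subtract the last expression in (16) from the right-hand side of (17), and use $\frac{11}{16}M^2\ge\frac{11}8\xi^2$. The difference is at least

$$\tfrac{163}{72}\,\xi^2-2\big(\tfrac{25}{18}+\tfrac89M\big)r\xi+\big(\tfrac89(1+M)^2-\tfrac{15}{16}M\big)r^2 .$$

This quadratic form in $(\xi,r)$ has determinant at least $\frac1{12}-0.57M+\frac{11}9M^2$. That polynomial is positive, since $0.57^2<11/27$. The form is therefore nonnegative, which proves (13). ∎

## APPENDIX D: GLOBAL ATTRACTION FOR THE LIMIT MAP

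The last lemma is needed for Theorem 3(ii).

**Lemma 5.** *Suppose that $n=2$ and $\gamma<2/9$, or that $n\ge3$ and $\gamma<1/n$. Then every orbit $(A_\ell,X_\ell)$ of $\mathcal F_\infty$ tends to $(I,I)$.*

*Proof.* Scale $X_\ell$ so that $\eta(X_\ell)=1$. Put

$$E_\ell=I+X_\ell,\qquad P_\ell=X_\ell E_\ell^{-1}=I-E_\ell^{-1},$$

so that $\mathrm{Tr}P_\ell=\gamma$. By (10),

$$A_{\ell+1}\propto E_\ell^{-1}(I+\theta X_{\ell+1})E_\ell^{-1},\qquad\theta=\frac{\mathrm{Tr}(E_\ell^{-2}X_\ell)}{\mathrm{Tr}(E_\ell^{-2}X_{\ell+1})}.$$

The convex function $X\mapsto\mathrm{Tr}(I+X)^{-1}$ takes the same value at $X_\ell$ and $X_{\ell+1}$. Its tangent inequality at $X_\ell$ gives $\theta\le1$.

For $Y\succ0$, let $u(Y)=\log\lambda_{\max}(Y)-\frac1n\log|Y|$ and $v(Y)=u(Y^{-1})$, so that $h=u+v$. The following relations hold for both $u$ and $v$:

- $u(ZYZ)\le u(Y)+2u(Z)$ for $Y,Z\succ0$;
- $u(I+\theta X)\le u(I+X)$, since the eigenvalue ratios spread as $\theta$ increases;
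- $u(X_\ell)=u(P_\ell)+u(E_\ell)$, since these commuting matrices have similarly ordered eigenvalues.

Consequently,

$$u(A_{\ell+1})\le u(E_{\ell+1})+2v(E_\ell),\qquad u(X_{\ell+1})\le u(A_{\ell+1})+2v(A_\ell), \tag{18}$$

and the same holds with $u$ and $v$ exchanged. Eliminating $A_\ell$ and $A_{\ell+1}$ yields

$$u(P_{\ell+1})\le4v(E_\ell)+4u(E_{\ell-1}),\qquad v(P_{\ell+1})\le4u(E_\ell)+4v(E_{\ell-1}). \tag{19}$$

It suffices to show that $h(P_\ell)\to0$. Indeed, $h(E_\ell)$ and $h(X_\ell)$ then tend to zero, and so does $h(A_\ell)$ by (18).

*Case $n\ne3$.* Let $a\ge b$ be the extreme eigenvalues of $P_\ell$. We claim that $h(E_\ell)\le\rho\,h(P_\ell)$ for a constant $\rho<1/8$.

If $n=2$, then $h(P_\ell)=2\operatorname{artanh}\frac{a-b}\gamma$ and $h(E_\ell)=2\operatorname{artanh}\frac{a-b}{2-\gamma}$. By convexity, we may take $\rho=\gamma/(2-\gamma)<1/8$.

If $n\ge4$, let $L$ denote the logarithmic mean. Then $h(E_\ell)=h(P_\ell)\,L(a,b)/L(1-a,1-b)$, where

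$$L(a,b)\le\Big(\frac{\sqrt a+\sqrt b}2\Big)^2\le\frac{a+3b}3\le\frac\gamma3,\qquad L(1-a,1-b)\ge1-\gamma .$$

We may therefore take $\rho=1/9$.

In both cases, (19) gives $h(P_{\ell+1})\le4\rho\,[h(P_\ell)+h(P_{\ell-1})]$. Hence $h(P_\ell)\to0$.

*Case $n=3$.* Put $\omega=3\gamma<1$. Let $\pi_\ell$ be the vector of eigenvalues of $P_\ell/\omega$, in decreasing order, and attach $f_\ell$ and $J_\ell$ to it as in Appendix C.

Since $\omega/(1-\omega y)\le\omega/(1-y)$ on $[0,1/3]$, each gap between log-eigenvalues of $E_\ell$ is at most $2\omega/9$ times the corresponding gap of $f_\ell$. Thus

$$u(E_\ell)\le\tfrac{2\omega}9f_{\ell,1},\qquad v(E_\ell)\le-\tfrac{2\omega}9f_{\ell,3}.$$

Let $\check f_\ell$ be $f_\ell$ in reverse order, and consider the centered vector

$$\zeta=\tfrac\omega2\,(f_{\ell-1}-\check f_\ell)-\tfrac9{16}\big(\log\pi_{\ell+1}-\langle\log\pi_{\ell+1}\rangle\big).$$

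By (19), $\zeta_1\ge0\ge\zeta_3$. For any decreasing $f$, it follows that

$$3\langle f\zeta\rangle=(f_1-f_2)\zeta_1-(f_2-f_3)\zeta_3\ge0 .$$

Take $f=f_{\ell+1}$, and apply Lemma 4 to $\pi_{\ell+1}$ and the reversal of $\pi_\ell$. This gives

$$\begin{aligned}J_{\ell+1}&\le\tfrac\omega2\big[\langle f_{\ell+1}f_{\ell-1}\rangle-\langle f_{\ell+1}\check f_\ell\rangle\big]\\&\le\tfrac\omega4\big[\|f_{\ell+1}-\check f_\ell\|^2+\|f_{\ell-1}\|^2-\|f_\ell\|^2\big]\\&\le\tfrac\omega2(J_{\ell+1}+J_\ell)+\tfrac\omega4\big(\|f_{\ell-1}\|^2-\|f_\ell\|^2\big).\end{aligned}$$

The last term telescopes, so $(1-\omega)\sum_\ell J_\ell<\infty$. By Lemma 4, $f_\ell\to0$, and hence $h(P_\ell)\to0$. ∎
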